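\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{A Short Regret Analysis of Adaptive UCB\\ for Opportunistic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an opportunistic bandit, the regret of each pull is multiplied by a load that the agent sees in advance. Wu, Guo and Liu proved that, under random binary-valued load, their AdaUCB algorithm pays for all but a bounded amount of its exploration at the lower load. In this paper, we give a short, self-contained proof of this theorem, with the coefficient $16/9$ in place of $4$. The pigeonhole principle yields a low-load slot in which the winning index is barely above the best mean, or below it. That one slot bounds the confidence widths of all arms at once, and the theorem follows by comparing two indices. As a separate extension, we use the same slot to show that the conclusion holds for every exploration parameter $\alpha>1/2$ and all load levels in the model.
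\end{abstract}

\section{Introduction}

The usual analysis of multi-armed bandits \citep{auer} counts how often each suboptimal arm is pulled. If the cost of a mistake changes over time, one must also know when those pulls take place.

\textbf{Motivating scenario: load variation.} An operator who tests a poor network configuration harms few users at night and many at the peak hour. The operator would like a guarantee that the tests made at night are enough, so that peak-hour mistakes eventually stop.

\textbf{Opportunistic bandits.} \citet{wgl} introduced opportunistic bandits to model such scenarios, together with AdaUCB, which shrinks the exploration bonus of UCB$(\alpha)$ as the load grows. Their main result (Theorem~2 in their paper) concerns random rewards and a random load with values $\epsilon_0$ and $1-\epsilon_1$. It states that if $\alpha>16$ and $\sqrt{\epsilon_1/(1-\epsilon_0)}<1/8$, then the regret satisfies
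\begin{equation}\label{eq:wgl}
R(T)\le 4\epsilon_0\alpha\log T\sum_{k>1}\frac1{\Delta_k}+O(1),
\end{equation}
where $\Delta_k$ is the gap of arm $k$. Their proof, the only one we know of, has four probabilistic stages. It shows that the best arm receives a linear share of the low-load slots, bounds the pulls of the other arms from above, bounds those pulls from below, and finally estimates the chance of a mistake under high load.

Related guarantees are known in neighboring models. \citet{traca} study policies that regulate greed as the reward scale varies. \citet{guo} extend AdaUCB to linear payoffs, with an $O(\log T)$ bound for the high-load slots. \citet{li} show that a greedy agent sharing data with a UCB agent has constant regret, which is analogous to the case $\epsilon_1=0$.

Our argument also draws on earlier techniques. The plan of showing that low-load slots supply enough samples for high-load decisions is due to \citet{wgl}. In separate lemmas, they examine the last low-load pull of the most pulled suboptimal arm and that of the best arm. For ordinary UCB, lower bounds on the number of pulls are obtained by \citet{salomon} for Dirac rewards, by \citet{jung} through a pigeonhole induction, and by \citet{khamaru} through a comparison of indices at last pulls on one concentration event. The last of these is closest to our method.

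\textbf{Contributions.} We replace the four stages with one union bound followed by a deterministic argument. The observation is that there is no need to know which arm dominates the low-load slots. Whichever arm it is, its index at its last low-load pull cannot be much above the best mean, so neither can any other index. This bounds every confidence width, including that of the best arm. The complete proof of \eqref{eq:wgl} is in Sec.~\ref{sec:binary} and uses only Hoeffding's inequality. Sec.~\ref{sec:general}, which is not needed for \eqref{eq:wgl}, extends the argument to all $\alpha>1/2$ and to general loads.

\section{System Model}

We use the model and notation of \citet{wgl}. There are $K\ge2$ independent arms, each with i.i.d.\ rewards in $[0,1]$. Their means are $u_1>u_2\ge\dots\ge u_K$. Let $\Delta_k=u_1-u_k$, so that $\Delta_1=0$, and let $\Delta^*=\Delta_2$. The loads $L_t\in[0,1]$ are i.i.d.\ and independent of the rewards.

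In slot $t$ the agent sees $L_t$, pulls an arm $a_t$, observes its reward, and earns $L_t$ times that reward. The regret relative to always pulling arm~1 is
\[
R(T)=\E\sum_{t=1}^T L_t\Delta_{a_t}.
\]
In particular, no slot costs more than $1$.

As usual, we draw the rewards of each arm in advance and reveal the $n$th one at its $n$th pull. This does not change the law of the process. Let $\bar X_{k,n}$ be the average of the first $n$ rewards of arm $k$, and let $C_k(t)$ be the number of its pulls in slots $1,\dots,t$. Its empirical mean before slot $t$ is $\bar u_k(t)=\bar X_{k,C_k(t-1)}$.

We use the inequality of \citet{hoeffding} in the following form. If $\bar Y$ is the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, and $x\ge0$, then $\Pb\{\bar Y\ge\mu+x\}$ and $\Pb\{\bar Y\le\mu-x\}$ are each at most $e^{-2nx^2}$.

\section{Adaptive UCB}

AdaUCB has a parameter $\alpha$ and thresholds $l^{(-)}\le l^{(+)}$. The normalized load $\tilde L_t$ is $0$ if $L_t\le l^{(-)}$, is $1$ if $L_t>l^{(+)}$, and is $(L_t-l^{(-)})/(l^{(+)}-l^{(-)})$ otherwise. The algorithm first tries each arm once. In each slot $t>K$ it pulls an arm that maximizes the index
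\[
\hat u_k(t)=\bar u_k(t)+\gamma_t w_k(t),\qquad\text{where}\quad
w_k(t)=\sqrt{\frac{\alpha\log t}{C_k(t-1)}},\quad \gamma_t=\sqrt{1-\tilde L_t}.
\]
We call $w_k(t)$ the \emph{width} of arm $k$. A slot is \emph{low} if $L_t\le l^{(-)}$, in which case $\gamma_t=1$, and \emph{high} otherwise. Throughout, $\rho=\Pb\{L_t\le l^{(-)}\}>0$.

Under \emph{binary-valued load}, $L_t\in\{\epsilon_0,1-\epsilon_1\}$ with $\epsilon_0,\epsilon_1\in[0,1/2)$, and the thresholds are $l^{(-)}=\epsilon_0$ and $l^{(+)}=1$. High slots then have $\gamma_t=\sqrt{\epsilon_1/(1-\epsilon_0)}<1$.

\section{Regret Analysis}

We first prove \eqref{eq:wgl} under its original hypotheses, and then relax them.

\subsection{AdaUCB under Random Binary-Valued Load}\label{sec:binary}

Write $r_t(n)=\sqrt{\alpha(\log t)/n}$, so that $w_k(t)=r_t(C_k(t-1))$. Let $m_t=\frac{\rho t}{2K}-1$. Since $m_t$ grows linearly, there is a constant $t_0$ such that
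\begin{equation}\label{eq:t0}
m_t\ge\max\{K,\,t^{9/16}\}\quad\text{and}\quad r_t(m_t)\le\Delta^*/10\qquad\text{for all }t\ge t_0.
\end{equation}
Call slot $t$ \emph{good} if $t\ge t_0$ and
\begin{itemize}
\item[(a)] $|\bar X_{k,n}-u_k|\le\frac14 r_t(n)$ for all arms $k$ and all $1\le n\le t$;
\item[(b)] at least $\rho t/2$ of the slots $1,\dots,t$ are low.
\end{itemize}
All other slots are \emph{bad}. The first lemma contains the only probability estimate we need.

\begin{lemma}\label{lem:bad}
If $\alpha>16$, the expected number $B$ of bad slots is finite.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound, (a) fails with probability at most $2Kt\cdot t^{-\alpha/8}$, and (b) fails with probability at most $e^{-\rho^2t/2}$. Hence
\[
B\le t_0+\sum_{t\ge1}\big(2Kt^{1-\alpha/8}+e^{-\rho^2t/2}\big)<\infty.\qedhere
\]
\end{proof}

Next we bound all widths by looking at a single low slot.

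\begin{lemma}\label{lem:width}
If slot $t$ is good, then $w_k(t)\le2\Delta_k+\Delta^*/4$ for every arm $k$, including $k=1$.
\end{lemma}

\begin{proof}
By (b), some arm $j$ is pulled in at least $\rho t/(2K)$ low slots up to time $t$. The last of these slots, $s$, satisfies
\begin{equation}\label{eq:slot}
a_s=j,\qquad \gamma_s=1,\qquad t\ge s>C_j(s-1)\ge m_t.
\end{equation}
By \eqref{eq:t0}, $s>K$, so arm $j$ has the largest index in slot $s$. Also $t^{9/16}\le s\le t$, so the bonus in that slot satisfies $\frac34r_t(n)\le r_s(n)\le r_t(n)$. Together with (a), this gives
\[
u_k+\tfrac12\,r_t\big(C_k(s-1)\big)\;\le\;\hat u_k(s)\;\le\;\hat u_j(s)\;\le\;u_j+\tfrac54\,r_t(m_t)\;\le\;u_1+\Delta^*/8
\]
for every $k$. Since pull counts never decrease, $w_k(t)\le r_t(C_k(s-1))\le2\Delta_k+\Delta^*/4$.
\end{proof}

The regret bound now follows from one more comparison of indices.

\begin{theorem}\label{thm:main}
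Under random binary-valued load, if $\alpha>16$ and $\sqrt{\epsilon_1/(1-\epsilon_0)}<1/8$, then for all $T\ge1$ the regret of AdaUCB satisfies
\[
R(T)\le\frac{16}{9}\,\epsilon_0\alpha\log T\sum_{k>1}\frac1{\Delta_k}+B .
\]
In particular, \eqref{eq:wgl} holds.
\end{theorem}

\begin{proof}
Suppose an arm $k>1$ is pulled in a good slot $t$. By (a),
\[
u_1-\tfrac14w_1(t)\le\hat u_1(t)\le\hat u_k(t)\le u_k+\big(\tfrac14+\gamma_t\big)w_k(t).
\]
Lemma~\ref{lem:width} gives $w_1(t)\le\Delta^*/4\le\Delta_k/4$, and therefore
\begin{equation}\label{eq:pull}
\tfrac{15}{16}\Delta_k\le\big(\tfrac14+\gamma_t\big)w_k(t).
\end{equation}
Lemma~\ref{lem:width} also gives $w_k(t)\le\frac94\Delta_k$. If the slot were high, the right side of \eqref{eq:pull} would be at most $\frac38\cdot\frac94\Delta_k=\frac{27}{32}\Delta_k$, which is too small. So the slot is low, and \eqref{eq:pull} reads $w_k(t)\ge\frac34\Delta_k$. For $t\le T$ this implies
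\[
C_k(t-1)\le\frac{16\,\alpha\log T}{9\,\Delta_k^2}.
\]
Different pulls of arm $k$ in good slots have different positive integer values of $C_k(t-1)$. Up to time $T$ there are thus at most $16\alpha\log T/(9\Delta_k^2)$ such pulls, each costing $\epsilon_0\Delta_k$. The bad slots cost at most $B$ in expectation. Summing over $k>1$ completes the proof.
\end{proof}

\textit{Remark 1:} The proof never shows that $j$ is the best arm. It uses only $u_j\le u_1$, which is why the best arm needs no lemma of its own. Moreover, (a) covers all sample sizes at once, so the random slot $s$ requires no further union bound. The final counting step is the standard one of \citet{auer}.

\textbf{Dependence on $\rho$:} With the other parameters fixed, \eqref{eq:t0} holds with $t_0=O(\rho^{-16/7})$, and $\sum_{t\ge1}e^{-\rho^2t/2}\le2/\rho^2$. Hence $B=O(\rho^{-16/7})$ as $\rho\to0$. The corresponding estimate of \citet[Appendix~B.5]{wgl} grows at least as fast as $\rho^{-(4\alpha-5)}$, where $4\alpha-5>59$.

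\subsection{AdaUCB under General Load and $\alpha>1/2$}\label{sec:general}

The experiments of \citet{wgl} use $\alpha=0.51$, far outside the range of Theorem~\ref{thm:main}. The slot \eqref{eq:slot} also handles this case, for any load distribution.

\begin{theorem}\label{thm:general}
Let $\alpha>1/2$, and let $l^{(-)}\le l^{(+)}$ be any thresholds with $\rho>0$. Under AdaUCB, for every arm $k>1$:

1) for each $\gamma\in[0,1)$, the expected number of slots with $a_t=k$ and $\gamma_t\le\gamma$ is finite;

2) $\E[C_k(T)]/\log T\to\alpha/\Delta_k^2$ as $T\to\infty$.
\end{theorem}

\textit{Sketch of Proof:} Replace (a) by the bound $|\bar X_{k,n}-u_k|\le\delta+Z/\sqrt n$, where $\delta$ is a small constant and the random variable $Z$ has a Gaussian tail. The same two comparisons of indices then bound $C_k(t-1)$ from below and from above at a pull of arm $k$. When $\gamma_t\le\gamma$, the two bounds are compatible only if $C_k(t-1)=O(Z^2+1)$. Appendix~\ref{app:general} gives the full proof, together with that of the following consequence.

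\begin{corol}\label{cor}
Let $\alpha>1/2$ and $S=\alpha\sum_{k>1}1/\Delta_k$.

1) Under binary-valued load with any $\epsilon_0,\epsilon_1\in[0,1/2)$,
\[
R(T)=\epsilon_0\,(S+o(1))\log T+O(1).
\]

2) If $l^{(-)}=l^{(+)}$ and ties are broken without reference to the load, the same formula holds for any load distribution, with $\E[L_t\mid L_t\le l^{(-)}]$ in place of $\epsilon_0$.

3) For any thresholds with $\rho>0$, $\limsup_{T\to\infty}R(T)/\log T\le l^{(-)}S$.
\end{corol}

\textit{Remark 2:} Part~1 shows that \eqref{eq:wgl} holds under the sole condition $\alpha>1/2$. For $\epsilon_0=0$ it gives bounded regret, and so contains Corollary~1 of \citet{wgl}. Part~2 contains their Theorem~3.

\section{Conclusions and Future Work}

The regret bound for AdaUCB follows from one low-load slot that is won by a heavily sampled arm. That slot shows that every arm already has enough samples for the decisions made under high load. We have not optimized the additive constant, and its correct dependence on $\rho$ and the gaps remains to be determined. Our analysis also leaves aside the variant that learns its thresholds online.

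\appendix

\section{AdaUCB under General Load and $\alpha>1/2$}\label{app:general}

\subsection{Proof of Theorem~\ref{thm:general}}

Fix $\gamma\in[0,1)$ and $0<\eta\le(1-\gamma)\Delta^*/3$. Choose $\theta\in(0,1)$ with $2\alpha\theta^2>1$. Put $\delta=(1-\theta)\eta/6$ and $b_t=\sqrt{\alpha\log t}$.

\textbf{Concentration.} Let $Z=\sup_{k,n}\sqrt n\,\max\{|\bar X_{k,n}-u_k|-\delta,\,0\}$, so that
\begin{equation}\label{eq:Z}
|\bar X_{k,n}-u_k|\le\delta+Z/\sqrt n\qquad\text{for all $k$ and all $n\ge1$}.
\end{equation}
The slack $\delta$ makes the union bound over $n$ a geometric series, as in \citet[Chapter~8]{ls}. Indeed, for $z\ge0$, Hoeffding's inequality gives
\[
\Pb\{Z>z\}\le2K\sum_{n\ge1}e^{-2n\delta^2-2z^2}\le K\delta^{-2}e^{-2z^2}.
\]
In particular, $\E Z^2<\infty$.

Choose $t_1$ such that $m_t\ge\max\{K,b_t^2/\delta^2\}$ and $\sqrt{\alpha\log m_t}\ge b_t-1$ for all $t\ge t_1$. This is possible because $m_t/t$ tends to a positive constant. Call slot $t$ \emph{regular} if $t\ge t_1$, condition (b) holds, and $Z+1\le\theta b_t$. The last condition fails with probability at most $t^{-2\alpha\theta^2+o(1)}$, and (b) fails with probability at most $e^{-\rho^2t/2}$. Both bounds are summable, so the number $N$ of irregular slots has finite mean.

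\textbf{First comparison.} Let $t$ be regular. By (b), there are $s$ and $j$ as in \eqref{eq:slot}. Then $s>K$ and $Z\le b_t-1\le b_s\le b_t$. By \eqref{eq:Z} and $C_k(s-1)\le C_k(t-1)$, every arm $k$ satisfies
\[
u_k-\delta+\frac{b_t-1-Z}{\sqrt{C_k(t-1)}}\le\hat u_k(s)\le\hat u_j(s)\le u_1+\delta+\frac{2b_t}{\sqrt{m_t}}\le u_1+3\delta .
\]
Hence
\begin{equation}\label{eq:lower}
b_t-1-Z\le(\Delta_k+4\delta)\sqrt{C_k(t-1)}.
\end{equation}

\textbf{Second comparison.} The left side of \eqref{eq:lower} is at least $(1-\theta)b_t\ge(1-\theta)Z$. Taking $k=1$ and using \eqref{eq:Z}, we get $\hat u_1(t)\ge u_1-\delta-4\delta/(1-\theta)$. If an arm $k>1$ is pulled in the regular slot $t$, then also
\[
\hat u_1(t)\le\hat u_k(t)\le u_k+\delta+\frac{\gamma_tb_t+Z}{\sqrt{C_k(t-1)}}.
\]
Since $2\delta+4\delta/(1-\theta)\le\eta$, it follows that
\begin{equation}\label{eq:upper}
(\Delta_k-\eta)\sqrt{C_k(t-1)}\le\gamma_tb_t+Z .
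\end{equation}

\textbf{Part 1.} Suppose in addition that $\gamma_t\le\gamma$. Bounding $b_t$ in \eqref{eq:upper} by means of \eqref{eq:lower}, and using $4\delta\le\eta$, we obtain
\[
\big((1-\gamma)\Delta_k-2\eta\big)\sqrt{C_k(t-1)}\le2Z+1 .
\]
The coefficient on the left is at least $\eta$, so $C_k(t-1)\le(2Z+1)^2/\eta^2$. Counting as in Theorem~\ref{thm:main}, at most $N+(2Z+1)^2/\eta^2$ slots have $a_t=k$ and $\gamma_t\le\gamma$. This quantity has finite mean.

\textbf{Part 2.} By \eqref{eq:upper} with $\gamma_t\le1$ and the same counting, $C_k(T)\le N+(b_T+Z)^2/(\Delta_k-\eta)^2$. Taking expectations gives
\[
\limsup_{T\to\infty}\frac{\E[C_k(T)]}{\log T}\le\frac{\alpha}{(\Delta_k-\eta)^2}.
\]
Almost surely $N$ and $Z$ are finite, so \eqref{eq:lower} holds for all large $t$, and $\liminf_T C_k(T)/\log T\ge\alpha/(\Delta_k+\eta)^2$. By Fatou's lemma, the same lower bound holds for $\liminf_T\E[C_k(T)]/\log T$. Letting $\eta\to0$ completes the proof. \qed

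\subsection{Proof of Corollary~\ref{cor}}

In Parts 1 and 2, all high slots have the same value $\gamma_t<1$. By Theorem~\ref{thm:general}, these slots contribute $O(1)$ to the regret, and each arm $k>1$ is pulled in $(\alpha/\Delta_k^2+o(1))\log T$ low slots in expectation. In Part~1, each of these pulls costs $\epsilon_0\Delta_k$. In Part~2, given the history and the event that slot $t$ is low, $a_t$ is independent of $L_t$. Each such pull therefore costs $\Delta_k\,\E[L_t\mid L_t\le l^{(-)}]$ on average. Summing over $k>1$ proves both parts.

For Part~3, fix $x>l^{(-)}$. There is a constant $\gamma<1$ such that $\gamma_t\le\gamma$ whenever $L_t\ge x$, so these slots contribute $O(1)$. In every other slot, a pull of arm $k$ costs at most $x\Delta_k$. Theorem~\ref{thm:general} thus gives $\limsup_T R(T)/\log T\le xS$, and we let $x$ decrease to $l^{(-)}$. \qed

\end{document}
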